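# The Curvature Cost of Path Generation by Mollification and Other Linear Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mollification turns a polygonal path into a smooth one by applying the same linear operator to each coordinate. We determine how much curvature this linearity costs. At a corner of interior angle $2\beta$, define the cost of a smoothing as its peak curvature times its distance to the corner. A circular fillet costs $1/\sin\beta-1$. When waypoints are equally spaced in the parameter and segment lengths are arbitrary, every linear method with regular $C^2$ output asymptotic to the input has worst-case cost at least $\cot^2\beta$. Equality holds only for the hyperbola produced by the multiquadric kernel, and every compactly supported mollifier has unbounded cost. Under arc-length parametrization, we find the exact optimum for linear methods that stay in the convex hull. Over all $\beta\ge\beta_0$ they lose a factor $\frac{2}{3\sqrt3}\log(1/\beta_0)+O(1)$ against the fillet, whereas the standard mollifier loses a factor of order $1/\beta_0$. Leaving the convex hull does not remove the logarithm. Finally, consider unit-speed polygonal paths in any dimension that turn by at most $\pi-2\beta$ per window of length $2\varepsilon$. The best curvature guarantee of a mollifier supported in $[-\varepsilon,\varepsilon]$ is asymptotic to $\log(1/\beta)/(6\sqrt3\,\varepsilon\beta)$ as $\beta\to0$.

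## I. Introduction

A vehicle with a minimum turning radius cannot follow a polygon, so its corners must be rounded. González-Calvin, Jiménez and García de Marina [1] do this by convolving each coordinate with a mollifier. They give a curvature bound for two segments and note that its direct extension to many segments is unsatisfactory. Their later work [2] makes the output pass through the waypoints, which amounts to using a signed mollifier. Convolution is also used to round corners in scattering computations [3] and in machining [4].

These works analyze given kernels. A second line of work optimizes the smoothing of one given shape, by polynomial blends [5], by rounding with circular arcs [6], or through the optimal smoothings of a convex cone [7]. Extremal averaging kernels are known for $\ell^2$ norms of derivatives [8], but curvature depends nonlinearly on the path. We know of no earlier curvature lower bound that exploits the linearity of the method and covers all kernels.

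In this paper we prove such bounds and construct kernels that match them. All corners are linear images of one another, so a linear method must round all of them with linear images of a single curve. That curve cannot suit every corner, and we compute the best compromise. The answer depends on the parametrization.

With the parametrization of [1] and arbitrary segment lengths, the best linear method loses exactly a factor $1+1/\sin\beta$ against the fillet (Theorem 1). The optimal curve is Hardy's multiquadric [9], whose shape-preserving properties are known [10]. Its extremal characterization appears to be new. With arc length, the optimal loss over $\beta\ge\beta_0$ drops to a logarithm of $1/\beta_0$, and no further (Theorems 2 and 3). We also find the asymptotically optimal guarantee for any number of unit-speed segments per window, provided they turn by less than a half turn in total (Theorem 4).

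Section II fixes notation, and Section III states the problem and gives a way to construct mollifiers. Section IV treats one corner and Section V treats many. Section VI compares explicit kernels, and Section VII concludes.

## II. Notation

We write $|\cdot|$ for the Euclidean norm and $t_\pm=\max\{\pm t,0\}$. Throughout, $\beta\in(0,\pi/2)$, $\sigma=\sin\beta$, $c=\cos\beta$ and $\gamma=2/(3\sqrt3)$. The constant $\gamma$ enters through the elementary inequality
$$a^2b\le\gamma\,(a^2+b^2)^{3/2}\qquad(a,b\ge0),\tag{1}$$
which is an equality when $a=\sqrt2\,b$.

The peak curvature of a $C^2$ path is $\kappa(F)=\sup_t|F'\wedge F''|/|F'|^3$, with $\kappa(F)=\infty$ if $F'$ vanishes somewhere.

A *mollifier* is a compactly supported $\varphi\in C^\infty(\mathbb R)$ with $\int\varphi=1$. It may change sign unless we say otherwise. We set
$$\varphi_\varepsilon(t)=\frac{\varphi(t/\varepsilon)}{\varepsilon},\qquad S(t)=2\int_{-\infty}^t\varphi-1 .$$

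## III. Path generation by linear operators

### A. Requirements and cost

**Definition 1 (Corner).** Let $p=(-\sigma,c)$ and $q=(\sigma,c)$. For $\lambda\in\mathbb R$, the corner with interior angle $2\beta$ and speed ratio $e^{2\lambda}$ is
$$f_{\beta,\lambda}(t)=e^{-\lambda}t_-\,p+e^{\lambda}t_+\,q .$$

Up to similarity, these are the extended two-segment paths of [1] through three non-collinear points. There the waypoints sit at integer times, so $e^{2\lambda}$ is the ratio of the segment lengths. Arc-length parametrization corresponds to $\lambda=0$.

**Definition 2 (Linear generator).** A linear generator is a linear operator $T$ on scalar functions, applied to each coordinate, whose *profile* $(x,y)=(Tt_-,Tt_+)$ satisfies:

1. $(x,y)$ is $C^2$ and $(x',y')$ never vanishes;
2. $(x,y)\to(\infty,0)$ as $t\to-\infty$, and $(x,y)\to(0,\infty)$ as $t\to\infty$.

It is *enclosed* if $x,y\ge0$, that is, if its output on a corner stays in the convex hull of that corner.

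Convolution with any mollifier is a linear generator, because $y'-x'=1$. It is enclosed if $\varphi\ge0$. The definition requires neither locality nor translation invariance.

With $\Psi(t,\lambda)=e^{-\lambda}x(t)+e^\lambda y(t)$, the generated path is
$$F_{\beta,\lambda}=e^{-\lambda}x\,p+e^\lambda y\,q=(\sigma\Psi_\lambda,\;c\Psi),\tag{2}$$
where subscripts on $\Psi$ denote partial derivatives. Let $\delta$ be the Hausdorff distance between the images of $F_{\beta,\lambda}$ and $f_{\beta,\lambda}$. Since the origin lies on the corner,
$$\delta\ge c\,\min_t\Psi(t,\lambda).\tag{3}$$

**Problem 1 (Least cost).** Given a family of corners, find the least worst-case value of the *cost*
$$J(\beta,\lambda)=\kappa(F_{\beta,\lambda})\,\delta$$
that one linear generator can achieve.

The cost is scale invariant. A vehicle with curvature limit $\kappa_{\max}$ must accept a deviation of $J/\kappa_{\max}$. Replacing $\varphi$ by $\varphi_\varepsilon$ does not change $J$, so our lower bounds on $J$ hold even if $\varepsilon$ is tuned separately at every corner.

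A circular fillet of radius $R$ passes at distance $R(1-\sigma)/\sigma$ from the vertex. Its cost $(1-\sigma)/\sigma$ is our benchmark.

### B. Constructing mollifiers

It is convenient to design a mollifier through the inverse of $S$.

**Lemma 1.** Let $w:[0,1]\to(0,\infty)$ be continuous and let $\eta>0$. There is an even mollifier with support $[-r,r]$, positive on $(-r,r)$, such that
$$S'\,w(|S|)\le1,\qquad r\le\int_0^1w+\eta,\qquad\int|t|\varphi(t)\,dt\le\int_0^1(1-s)w(s)\,ds+\eta .$$

*Proof.* Choose an even $\tilde w\in C^\infty(-1,1)$ with $\tilde w(s)\ge w(|s|)$ and $\int_0^1(\tilde w-w)\le\eta$, which equals $1/((1-s)\log^2(1-s))$ near $s=1$. This is possible because the last function is integrable near $1$ and tends to infinity there.

The function $Q(s)=\int_0^s\tilde w$ is an odd diffeomorphism from $(-1,1)$ onto an interval $(-r,r)$. Let $S$ be its inverse, extended by $\pm1$. Just to the left of $r$ we have $S(t)=1-e^{-1/(r-t)}$, so $S$ is smooth. Take $\varphi=S'/2$. Then $S'=1/\tilde w(S)$ on $(-r,r)$, $r=\int_0^1\tilde w$, and $\int|t|\varphi=\int_0^1Q=\int_0^1(1-s)\tilde w$. ∎

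## IV. The cost of a single corner

### A. Segments of arbitrary lengths

For an enclosed generator we have $\Psi>0$, since $x=y=0$ would force $x'=y'=0$. Also, $\Psi\to\infty$ as $|t|\to\infty$, uniformly for bounded $\lambda$. Hence
$$h(\lambda)=\min_t\Psi(t,\lambda)$$
is positive and continuous. The next lemma shows that a low cost forces $h$ to be concave. It uses the standard device of touching a function from below.

**Lemma 2.** Let the generator be enclosed and let $g$ be $C^2$. If $h-g$ has a local minimum at $\lambda_0$, then $h(\lambda_0)>g''(\lambda_0)$ and
$$J(\beta,\lambda_0)\ge\frac{h(\lambda_0)}{h(\lambda_0)-g''(\lambda_0)}\,\cot^2\beta .$$

*Proof.* Let $t_0$ minimize $\Psi(\cdot,\lambda_0)$. Then $\Psi-g$ has a local minimum at $(t_0,\lambda_0)$. At this point $\Psi_t=0$, so $\Psi_{t\lambda}\ne0$ because the profile is regular. The Hessian is positive semidefinite and $\Psi_{\lambda\lambda}=\Psi=h$. Therefore
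$$\Psi_{tt}\,(h-g'')\ge\Psi_{t\lambda}^2>0,$$
with both factors positive. By (2), the curvature at $t_0$ is
$$\frac{c\,\Psi_{tt}}{\sigma^2\Psi_{t\lambda}^2}\ge\frac{c}{\sigma^2(h-g'')}.$$
Multiply by (3). ∎

**Theorem 1 (Optimality of the hyperbola).** Fix $\beta$ and a linear generator.

1. If the generator is enclosed and $\Lambda>1$, then
$$\sup_{1/\Lambda\le e^{2\lambda}\le\Lambda}J(\beta,\lambda)\ge\frac{\cot^2\beta}{1+\pi^2/\log^2\Lambda}.$$
2. If $x'$ or $y'$ vanishes somewhere, then $\sup_{\lambda\in\mathbb R}J(\beta,\lambda)=\infty$. This applies to every mollifier, and to every generator that is not enclosed or passes through the vertex.
3. In all cases $\sup_{\lambda\in\mathbb R}J(\beta,\lambda)\ge\cot^2\beta$. Equality holds if and only if $xy$ is a positive constant, and then $J=\cot^2\beta$ at every corner.

*Proof.* For the first statement, let $k=\pi/\log\Lambda$. On $|\lambda|<\frac12\log\Lambda$, the function $h(\lambda)/\cos k\lambda$ tends to infinity at both ends. It therefore attains a minimum $M>0$ at some $\lambda_0$. Apply Lemma 2 with $g=M\cos k\lambda$, for which $g''(\lambda_0)=-k^2h(\lambda_0)$.

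For the second statement, assume by symmetry that $y'$ vanishes somewhere. Since $y$ is not constant, the set $\{y'=0\}$ has a boundary point $t_0$, and $x'(t_0)\neq0$. By scale invariance we may work with $G=xp+e^{2\lambda}yq$ and let $\lambda\to\infty$.

Given $\eta>0$, pick $t_1$ with $y'(t_1)\ne0$, so close to $t_0$ that $x'\ne0$ between them and $|x(t_1)-x(t_0)|<\eta$. For large $\lambda$, going from $t_0$ towards $t_1$, we meet a first point where $e^{2\lambda}|y'|=|x'|$. The arc of $G$ up to that point has length at most $2\eta$. Its tangent line turns from the direction $p$ to one of the directions $p\pm q$, so by at least $\min\{\beta,\pi/2-\beta\}$. Since $\eta$ is arbitrary, $\kappa(G)\to\infty$.

It remains to bound the deviation from below. A regular $C^1$ curve contained in the two coordinate axes stays in one of them, so $x(t_2)y(t_2)\ne0$ for some $t_2$. For $\lambda\ge0$, the distance from $G(t_2)$ to the corner is at least $\sin2\beta\,\min\{|x(t_2)|,|y(t_2)|\}$. Thus $J\to\infty$.

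For a mollifier, $y'$ vanishes to the left of the support. If neither derivative vanishes, the limits in Definition 2 give $x'<0<y'$ and $x,y>0$. The generator is then enclosed and misses the vertex.

For the third statement, we may now assume $x'<0<y'$ and $x,y>0$. The inequality follows from the first statement as $\Lambda\to\infty$.

Suppose equality holds. If $h$ is not concave, there are $\lambda_1<\lambda_2$ and an affine function $a$ that equals $h$ at both points and exceeds it somewhere between them. Put $g=a+\eta(\lambda-\lambda_1)(\lambda-\lambda_2)$. For small $\eta>0$, the function $h-g$ has a negative interior minimum on $[\lambda_1,\lambda_2]$. Since $g''>0$, Lemma 2 gives $J>\cot^2\beta$ there, a contradiction.

So $h$ is concave and positive on $\mathbb R$, and is therefore a constant $h_0$. For each $\lambda$, a minimizer of $\Psi(\cdot,\lambda)$ then minimizes $\Psi$ in both variables. At that point $\Psi_\lambda=0$, which gives $(x,y)=\frac{h_0}2(e^\lambda,e^{-\lambda})$. As $y$ is a bijection onto $(0,\infty)$, these points exhaust the profile. Hence $xy=h_0^2/4$.

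Conversely, if $xy=h_0^2/4$ with $h_0>0$, then $\Psi^2-\Psi_\lambda^2=h_0^2$. By (2), for every $\lambda$ the generated curve is the hyperbola $h_0(\sigma\sinh u,\,c\cosh u)$. Its curvature is $\sigma c\,h_0^{-1}(\sigma^2+\sinh^2u)^{-3/2}$, with maximum $c/(h_0\sigma^2)$. Its vertical distance to the corner is $h_0ce^{-|u|}$, so $\delta=h_0c$ by (3). Thus $J=\cot^2\beta$. ∎

**Remark 1.** The optimal profile is produced by convolution with
$$\varphi_H(t)=\tfrac12(1+t^2)^{-3/2},$$
which sends $|t|$ to the multiquadric $\sqrt{1+t^2}$. For a convolution, $y-x$ is a translate of $t$ and $(x+y)''=2\varphi$. So $\varphi_H$ is the only optimal kernel up to translation and dilation. It needs no quadrature on polygons: write the polygon as an affine function plus multiples of $|t-t_j|$, and replace each $|t-t_j|$ by $\sqrt{\varepsilon^2+(t-t_j)^2}$.

Normalized smooth truncations of $\varphi_H$ are mollifiers whose profiles converge uniformly together with two derivatives. Their cost tends to $\cot^2\beta$ uniformly on compact sets of $(\beta,\lambda)$.

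### B. Arc length inside the convex hull

Now let $\lambda=0$. With $X=y-x$ and $Y=x+y$, the generated path is $(\sigma X,cY)$, and enclosure means $Y\ge|X|$. Define the *overhead* relative to the fillet, and a family of weights, by
$$\rho(\beta)=\frac{\sigma}{1-\sigma}J(\beta,0),\qquad W_\beta(s)=\frac{\sigma^2(1+\sigma)}{(\sigma^2+c^2s^2)^{3/2}} .$$
A profile may have inflections and loops, so we first isolate the part of it that we need.

**Lemma 3.** For any linear generator, let $(X_0,Y_0)$ be a point of the profile where $Y$ is minimal. An arc through this point is the graph of a $C^2$ function of $X$, whose slope $s$ satisfies $|s|<1$ and $s(X_0)=0$. On each side of $X_0$, the function $|s|$ takes every value in $(0,1)$. Along this arc, the generated path has curvature
$$\frac{\sigma c\,|ds/dX|}{(\sigma^2+c^2s^2)^{3/2}}.\tag{4}$$

*Proof.* At the minimum, $Y'=0$ and $X'\ne0$. Take the maximal open parameter interval around it on which $|Y'|<|X'|$. At a finite end of this interval, $|s|\to1$. At an infinite end, $|X|\to\infty$ and $Y/|X|\to1$, so again $\sup|s|=1$ on that side. Formula (4) is the curvature of $X\mapsto(\sigma X,cY(X))$. ∎

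For an even nonnegative mollifier we have $X=t$, $Y'=S$, and $0\le Y-|t|\le Y(0)=\min Y=\int|t|\varphi$. Hence $\delta=cY(0)$ by (3), and the same curvature computation gives
$$\rho(\beta)=\Big(\int|t|\varphi\Big)\,\sup_t\,W_\beta(S(t))\,S'(t).\tag{5}$$

**Theorem 2 (Attainable overheads).**

1. Every enclosed linear generator satisfies
$$\int_0^1(1-s)\,\sup_\beta\frac{W_\beta(s)}{\rho(\beta)}\,ds\le1 .\tag{6}$$
2. Conversely, let $B\subset(0,\pi/2)$ be nonempty with $\inf B>0$, and let $g:B\to[1,\infty)$ satisfy
$$\int_0^1(1-s)\,\sup_{\beta\in B}\frac{W_\beta(s)}{g(\beta)}\,ds<1 .$$
Then some even nonnegative mollifier has $\rho\le g$ on $B$.

*Proof.* For the first statement, let $w=\sup_\beta W_\beta/\rho(\beta)$ and let $D$ be the integral in (6). On the arc of Lemma 3, equations (3) and (4) give $\rho(\beta)\ge Y_0W_\beta(s)|ds/dX|$ for every $\beta$. That is,
$$Y_0\,w(s)\,|ds/dX|\le1 .$$
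Since $Y-X\ge0$, integrating over the part of the arc with $X>X_0$ gives
$$Y_0-X_0\ge\int(1-s)\,dX\ge Y_0\int(1-|s|)\,w(s)\Big|\frac{ds}{dX}\Big|\,dX\ge Y_0D .$$
On the other side, $Y+X\ge0$ gives $Y_0+X_0\ge Y_0D$ in the same way. Add the two inequalities and divide by $2Y_0>0$.

For the second statement, let $w=\sup_BW_\beta/g(\beta)$. It is positive, and it is continuous because the functions in the supremum are uniformly bounded and uniformly Lipschitz. Lemma 1 with small $\eta$ gives $S'w(|S|)\le1$ and $\int|t|\varphi\le1$. Now apply (5). ∎

Direct integration gives $\int_0^1W_\beta=1+\sigma$ and $\int_0^1sW_\beta=\sigma$, so $\int_0^1(1-s)W_\beta=1$. Thus $\rho\ge1$ for enclosed generators, and overhead arbitrarily close to $1$ is attainable at any single angle. Every regular $C^2$ curve inside a given corner and asymptotic to its two rays comes from an enclosed profile. This recovers the familiar optimality of the fillet, and shows that any further loss comes from serving several angles with one linear operator.

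**Corollary 1 (The logarithmic loss).** The infimum of $\sup_{\beta\ge\beta_0}\rho(\beta)$ is the same over enclosed linear generators and over even nonnegative mollifiers. It equals
$$\Gamma(\beta_0)=\int_0^1(1-s)\sup_{\beta\ge\beta_0}W_\beta(s)\,ds,$$
and
$$\Big|\Gamma(\beta_0)-\gamma\log\frac1{\sin\beta_0}\Big|\le\frac52 .$$
Moreover, no single enclosed linear generator has $\rho(\beta)=O(\log(1/\beta))$ as $\beta\to0$.

*Proof.* The value of the infimum follows from the two parts of Theorem 2, taking $g$ constant in the second.

Put $\sigma_0=\sin\beta_0$. For $s\le\sigma_0$ we use $W_\beta\le2/\sigma_0$. For larger $s$, write $\sigma^2+c^2s^2=\sigma^2(1-s^2)+s^2$. Then (1) gives
$$W_\beta(s)\le\frac{\gamma}{s(1-s^2)}+1 .$$
Integration yields $\Gamma\le\gamma\log(1/\sigma_0)+5/2$.

For $s\le1/2$, the choice $\sigma=\sqrt2\,s$ gives $W_\beta(s)\ge\gamma/s$. Integrating over $[\sigma_0,1/2]$ yields $\Gamma\ge\gamma\log(1/\sigma_0)-1/2$, a bound that is trivial if $\sigma_0>1/2$. The same choice shows that $\rho(\beta)=O(\log(1/\beta))$ would make the integral in (6) diverge at $s=0$. ∎

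### C. Leaving the convex hull

A signed kernel can pass through the vertex and turn outside the corner, as in [2]. This lowers the cost of a sharp corner considerably, but the same logarithm remains.

**Theorem 3 (Signed kernels).** Let $\eta>0$.

1. For each single $\beta$, some even mollifier has $J(\beta,0)\le1+\eta$. For each $\beta_0$, some even mollifier has $J(\beta,0)\le\Gamma(\beta_0)+\eta$ for all $\beta\ge\beta_0$. In both cases the generated path passes through the vertex.
2. As $\beta_0\to0$, with the infimum taken over all linear generators,
$$\inf_T\ \sup_{\beta\ge\beta_0}J(\beta,0)=(\gamma+o(1))\log\frac1{\beta_0}.$$

*Proof.* For the first statement, take an even nonnegative mollifier whose overhead $\rho$ satisfies the required bound. Dilate it so that $Y(0)=1$. Let $\chi$ be an even, smooth, compactly supported function with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. For $R$ larger than the radius of the support, put
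$$\hat Y(t)=Y(t)-\chi(t/R).$$
Then $\hat Y''/2$ is an even mollifier, and it generates the path $(\sigma t,c\hat Y)$.

We have $\hat Y(0)=0$ and $\max\{0,|t|-1\}\le\hat Y\le|t|$. The points $(\sigma\hat Y\operatorname{sign}t,\,c\hat Y)$ trace the whole corner, and each is within $\sigma$ of $(\sigma t,c\hat Y)$. So $\delta\le\sigma$.

For $|t|\le R$ the curvature is unchanged, and is at most $\rho(\beta)(1-\sigma)/(\sigma c)\le\rho(\beta)/\sigma$. For $|t|\ge R$ and $R$ large, $|\hat Y'|\ge1/2$ and $\hat Y''=O(R^{-2})$, so the curvature is at most $1$ for all $\beta$. Hence the new cost is at most $\rho(\beta)$.

For the second statement, the upper bound follows from the first statement and Corollary 1. For the lower bound, let $K=\sup_{\beta\ge\beta_0}J(\beta,0)$ and fix $\mu\in(\tan\beta_0,1/3)$. On the arc of Lemma 3, let $X_0+M_+$ and $X_0-M_-$ be the first points on either side where $|s|=\mu$. Put $M=(M_++M_-)/2$.

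The value of $X-Y$ at the first point and the value of $-X-Y$ at the second add up to at least $2(1-\mu)M-2Y_0$. The larger of the two values, $E$, therefore satisfies $E+Y_0\ge(1-\mu)M$.

The corner lies in both half-planes $\{(z_1,z_2):\pm cz_1\le\sigma z_2\}$, so $\delta\ge\sigma cE$. Also $\delta\ge cY_0$ by (3). Together these give
$$\delta\ge\frac{\sigma c}{1+\sigma}(1-\mu)M .$$
Write $\tau=\tan\beta$ and note that $c/(1+\sigma)\ge1-\tau$. By (4), for every $\beta\ge\beta_0$,
$$K\ge(1-\mu)(1-\tau)M\,\frac{\tau^2}{(\tau^2+s^2)^{3/2}}\Big|\frac{ds}{dX}\Big| .$$
Wherever $\tan\beta_0\le|s|\le\mu$, choose $\tau=\sqrt2|s|$ to obtain
$$K\ge\gamma(1-3\mu)M\,\frac{|ds/dX|}{|s|}.$$
Integrate over the set of such points in $[X_0-M_-,X_0+M_+]$, which has measure at most $2M$. Both sides of $X_0$ contribute, so
$$K\ge\gamma(1-3\mu)\log\frac{\mu}{\tan\beta_0}.$$
Take $\mu=1/\log(1/\beta_0)$. ∎

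## V. Optimal guarantees for many waypoints

We now fix the window and allow any number of corners inside it.

**Definition 3.** For $n\ge2$, let $\mathcal P_n(\beta,\varepsilon)$ be the set of unit-speed polygonal paths $f:\mathbb R\to\mathbb R^n$ with finitely many vertices, whose turning angles add up to at most $\pi-2\beta$ in every open parameter interval of length $2\varepsilon$.

Some restriction of this kind is needed, since an exact reversal makes the mollified velocity vanish. By scaling, we take $\varepsilon=1$ in the proofs.

### A. The mollified velocity

Let $\varphi$ come from Lemma 1 with $r\le1$, and let $Q$ be the inverse of $S$ on $(-1,1)$. Let $f\in\mathcal P_n(\beta,1)$ and $F=f*\varphi$, and fix $t$. The step function $u(z)=f'(t-Q(z))$ takes unit vectors as values. Denote its jumps by $\Delta_j$, their locations by $z_j$, and the corresponding turning angles by $\theta_j\ge|\Delta_j|$. Then
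$$V:=F'(t)=\frac12\int_{-1}^1u(z)\,dz,\qquad F''(t)=-\frac12\sum_jI_j\Delta_j,\qquad0\le I_j\le\frac1{w(|z_j|)},\tag{7}$$
where $I_j=S'(Q(z_j))$.

Join the successive values of $u$ by shortest great-circle arcs. This gives a unit-speed spherical curve $\xi$ on $[-\psi_0,\psi_0]$, where $\psi_0\le\pi/2-\beta$. We have $u(z)=\xi(\psi(z))$ for a nondecreasing step function $\psi$. For $0<z<1$, put
$$\ell_+(z)=\tfrac\pi2-\psi(z),\qquad\ell_-(z)=\tfrac\pi2+\psi(-z),\qquad\ell=\ell_++\ell_- .$$
These functions are nonincreasing, with $\beta\le\ell_\pm\le\pi-\beta$ and $\ell\le\pi$. For almost every $z$,
$$\sum_{|z_j|>z}\theta_j\le\ell(z)-2\beta.\tag{8}$$
Finally, set $\nu=\xi(0)$, $v=|V|$ and $a=\langle V,\nu\rangle$.

**Lemma 4.** The following hold:

1. $v\ge a\ge\frac12\int_0^1(\sin\ell_++\sin\ell_-)\ge\sigma$.
2. $\int_0^1\ell\le\sqrt2\,\pi v$, and hence $\ell(z)\le\sqrt2\,\pi v/z$.
3. $\langle\xi(\pm\psi_0),\nu\rangle\le7v$.

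*Proof.* We use $\langle\xi(\psi),\xi(\psi')\rangle\ge\cos(\psi-\psi')$, the comparison behind Schur's theorem [11]. Taking $\psi'=0$ gives the first statement.

Integrating the same inequality in both variables gives
$$v\ge\Big|\frac12\int_{-1}^1e^{i\psi(z)}dz\Big|=\Big|\int_0^1\sin\frac{\ell(z)}2\,e^{i\alpha(z)}dz\Big|,\qquad\alpha(z)=\frac{\psi(z)+\psi(-z)}2 .$$
By monotonicity of $\psi$, we have $|\alpha(z)-\psi(0)/2|\le\pi/4$. Thus $v\ge\frac1{\sqrt2}\int_0^1\sin(\ell/2)\ge\frac1{\sqrt2\pi}\int_0^1\ell$. The pointwise bound follows because $\ell$ is nonincreasing.

For the third statement, $|u(\pm z)-\xi(\pm\psi_0)|\le\ell_\pm(z)$ gives
$$|\xi(\psi_0)+\xi(-\psi_0)|\le2v+\int_0^1\ell\le7v .$$
Both inner products are positive, so each is at most $7v$. ∎

### B. The optimal guarantee

**Theorem 4 (Many segments).**

1. For every $\beta$ there is an even nonnegative mollifier supported in $[-1,1]$ such that, for all $n\ge2$, $\varepsilon>0$ and $f\in\mathcal P_n(\beta,\varepsilon)$,
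$$\kappa(f*\varphi_\varepsilon)\le\frac{3\log(1+1/\sigma)}{\varepsilon\,\sigma}.$$
2. As $\beta\to0$, uniformly in $n\ge2$ and $\varepsilon>0$,
$$\inf_\varphi\ \sup_{f\in\mathcal P_n(\beta,\varepsilon)}\kappa(f*\varphi_\varepsilon)=\frac{1+o(1)}{6\sqrt3}\cdot\frac{\log(1/\beta)}{\varepsilon\,\beta}.$$
The infimum is over all mollifiers supported in $[-1,1]$, signed or not. Even nonnegative mollifiers achieve the upper bound. Convex planar paths with three segments give the lower bound.

*Proof.* For the first statement, take $1/w(s)=L(s+\sigma)$ with $L=1.05\log(1+1/\sigma)$. Then $\int_0^1w<1$, so Lemma 1 applies with $r\le1$. By (7), (8) and Lemma 4,
$$|F''|\le\frac L2\sum_j(|z_j|+\sigma)\theta_j\le\frac L2\big(\sqrt2\,\pi v-2\beta+\pi\sigma\big)\le2.8\,Lv .$$
The curvature is at most $|F''|/v^2\le2.8L/\sigma$, as required.

*Upper bound in the second statement.* Let $\beta$ be small, and set $A=(\log(1/\sigma))^{1/3}$ and $Z=[A\sigma,1/A]$. Take
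$$\frac1{w(s)}=L\Big(\frac\sigma A+\operatorname{length}(Z\cap[0,s])\Big),\qquad L=\log\frac1\sigma+A^2+2A+1 .$$
The intervals $[0,A\sigma]$, $Z$ and $[1/A,1]$ contribute at most $A^2$, $\log(1/\sigma)$ and $2A$ to $L\int_0^1w$. So Lemma 1 again applies with $r\le1$.

By (7), every seminorm $\|\cdot\|\le|\cdot|$ satisfies
$$\|F''\|\le\frac L2\Big(\frac{\pi\sigma}A+\int_Z\sum_{|z_j|>z}\|\Delta_j\|\,dz\Big).\tag{9}$$
All implied constants below are absolute. By Lemma 4,
$$\int_Z\ell^2=O\Big(\frac{v^2}{A\sigma}\Big),\qquad\int_Z\sqrt{\ell v}=O\Big(\frac v{\sqrt A}\Big).\tag{10}$$

We first bound $|F''|$. Since $\sin\ell_\pm\ge\sigma$ and $\sin x\ge x-x^3/6$, Lemma 4 gives
$$a-\sigma\ge\frac12\int_Z(\sin\ell_++\sin\ell_--2\sigma)\ge\frac12\int_Z(\ell-2\beta-\ell^2).$$
Combining this with (8), (9), (10) and $v\ge\sigma$, we get
$$|F''|\le L(a-\sigma)+O\Big(\frac{Lv^2}{A\sigma}\Big).\tag{11}$$

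Next we show that the part of $F''$ orthogonal to $\nu$ is negligible. Let $P$ be the orthogonal projection onto $\nu^\perp$, and let $b=\langle\xi,\nu\rangle$. Then $|P\xi'|^2=1-b'^2\le2(1+b')$. The interval $H=[\psi(z),\psi_0]$ has length at most $\ell_+(z)$. At its ends, $b(\psi(z))\ge\sin\ell_+$ and $b(\psi_0)\le7v$. Therefore
$$\int_H|P\xi'|^2\le2(\ell_++7v-\sin\ell_+)\le14v+\ell_+^3/3 .$$
By the Cauchy–Schwarz inequality,
$$\sum_{z_j>z}|P\Delta_j|\le\int_H|P\xi'|=O\big(\sqrt{\ell v}+\ell^2\big).$$
The jumps with $z_j<-z$ are handled in the same way, using $1-b'^2\le2(1-b')$. Now (9) and (10) yield
$$|PF''|=O\Big(\frac{Lv^2}{\sigma\sqrt A}\Big).\tag{12}$$

Splitting $F''$ along $\nu$ and $\nu^\perp$ gives $|V\wedge F''|\le|F''|\sqrt{v^2-a^2}+v|PF''|$. By (11) and (12),
$$\frac{|V\wedge F''|}{v^3}\le L(a-\sigma)\frac{\sqrt{v^2-a^2}}{v^3}+O\Big(\frac L{\sigma\sqrt A}\Big).$$
By (1), the first term on the right is at most $\gamma L(a-\sigma)/a^2\le\gamma L/(4\sigma)$. Since $\gamma/4=1/(6\sqrt3)$ and $L\sim\log(1/\beta)$, the upper bound follows.

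*Lower bound.* Let $\varphi$ be any mollifier supported in $[-1,1]$. Now set $A=\log(1/\beta)$ and $L=\log(1/(A\sigma))$.

The first time at which $S=-A\sigma$ precedes the last time $t_*$ at which $S=A\sigma$. Reversing time if necessary, we may therefore assume $t_*\ge0$. The mean value theorem for $\log S$ on $[t_*,1]$ gives a point $t_1$ with
$$s_1:=S(t_1)\ge A\sigma,\qquad S'(t_1)\ge Ls_1 .$$
Let $t_0$ be the first time at which $S$ equals $s_0:=-\sqrt2\,\sigma$. Then $t_0<t_1$ and $S'(t_0)\ge0$.

Put $\theta=2\sigma/s_1\le2/A$. Let $f$ have vertices at the times $-t_1$ and $-t_0$, and successive velocities
$$u_0=(\sigma,-c),\qquad u_1=(\sin(\beta+\theta),-\cos(\beta+\theta)),\qquad u_2=(\sigma,c).$$
This path turns left twice, by $\pi-2\beta$ in total. Uniformly in $\varphi$, we have $u_1-u_0=\theta((1,0)+o(1))$ and $u_2-u_1=(0,2)+o(1)$. Moreover,
$$F'(0)=(\sigma,s_0c)+\tfrac12(s_1-s_0)(u_1-u_0)=\sigma\big((2,-\sqrt2)+o(1)\big),$$
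$$F''(0)=\tfrac12S'(t_1)(u_1-u_0)+\tfrac12S'(t_0)(u_2-u_1).$$
For small $\beta$, the second term of $F''(0)$ makes a nonnegative contribution to $\det(F'(0),F''(0))$. The first contributes at least
$$\tfrac12Ls_1\,\sigma\theta\,(\sqrt2+o(1))=(\sqrt2+o(1))L\sigma^2 .$$
Dividing by $|F'(0)|^3=(6\sqrt6+o(1))\sigma^3$ gives a curvature of at least $(1+o(1))L/(6\sqrt3\,\sigma)$. Since $L\sim\log(1/\beta)$, this completes the proof. ∎

**Remark 2.** The logarithm in Theorem 4 comes from two corners sharing a window. Apply Lemma 1 with $w(s)=\sigma/(2\max\{\sigma,s\}^2)$, whose integral is less than $1$. By (4), the resulting mollifier gives curvature at most $2/(\varepsilon\sigma)$ at every isolated unit-speed corner of interior angle at least $2\beta$. In contrast, an even kernel supported in $[-1,1]$ and maximal at the origin already gives $2\varphi(0)c/(\varepsilon\sigma^2)\ge c/(\varepsilon\sigma^2)$ at one corner of angle $2\beta$.

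## VI. Comparison of explicit kernels

**Example 1 (Kernels peaked at the origin).** Let $\varphi$ be an even nonnegative mollifier that is maximal at $0$. An example is the bump $\varphi_0(t)\propto e^{-1/(1-t^2)}$ on $(-1,1)$, used in [1]. The supremum in (5) is attained at $t=0$, and $\int|t|\varphi\ge1/(4\varphi(0))$. Hence
$$\rho(\beta)=2\varphi(0)\Big(\int|t|\varphi\Big)\Big(1+\frac1\sigma\Big)\ge\frac12\Big(1+\frac1\sigma\Big).$$
Such a kernel turns the velocity fastest exactly where the mollified speed is smallest.

**Example 2 (Two bumps).** Let $\varphi(t)=\varphi_0(2t-1)+\varphi_0(2t+1)$. For $0<t\le1/2$, the function $S'$ is comparable to $e^{-1/(4t)}$ and $S$ is comparable to $t^2e^{-1/(4t)}$. So $S'=O(S\log^2(e/S))$ for all $t>0$. We also have $W_\beta(s)\le2\sigma^2/\max\{\sigma,s\}^3$. Therefore (5) gives
$$\rho(\beta)=O\big(\log^2(e/\sigma)\big)$$
for all angles at once.

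The table lists the cost of each kernel divided by that of the fillet.

| Kernel | Arc length | Worst ratio of segment lengths |
|---|---|---|
| Standard bump $\varphi_0$ | at least $\frac12(1+1/\sigma)$ | $\infty$ |
| Multiquadric $\varphi_H$ | $1+1/\sigma$ | $1+1/\sigma$, optimal |
| Two bumps | $O(\log^2(e/\sigma))$ | $\infty$ |
| Mollifier of Corollary 1 | at most $\Gamma(\beta_0)+\eta$ for $\beta\ge\beta_0$ | $\infty$ |

**Remark 3.** The two-bump kernel does not preserve quasiconvexity. Let $f$ equal $-1$ on $[-1/4,1/4]$ and $0$ elsewhere. Then $f*\varphi$ equals $-\int_0^{1/2}\varphi_0$ at $\pm1/2$, and takes the larger value $-\int_{1/2}^1\varphi_0$ at $0$. So the quasiconvexity statement in [1, Theorem 5] needs a further hypothesis on the kernel. This agrees with Ibragimov's theorem [12], by which convolution with a probability density preserves unimodality of all distributions exactly when the density is log-concave.

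## VII. Conclusions

How far mollification can be improved depends on how the input is parametrized. With equally spaced parameter values and arbitrary segment lengths, the multiquadric is optimal among all linear generators, and it loses a factor $1+1/\sin\beta$ against the fillet. With arc length, a kernel that is small at its center reduces the loss over $\beta\ge\beta_0$ to $\gamma\log(1/\beta_0)+O(1)$, and no enclosed linear generator does better. Kernels of the same type give the asymptotically optimal curvature guarantee for unit-speed paths that turn by less than a half turn per window.

We have not determined the exact optimum for a fixed bound $\Lambda>1$ on the ratio of segment lengths. For that case Theorem 1 covers only enclosed generators. We have also not controlled the derivative of the curvature, which matters for vehicles with a bounded steering rate.
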